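# Computing High-dimensional Prediction Sets with Covariates for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum-volume prediction sets in the supervised setting. Given samples from an arbitrary distribution over pairs $(x,y)\in\mathbb R^p\times\mathbb R^d$, the task is to find sets $C(x)$ of small volume that contain $y$ with probability $\delta$. Without covariates, Gao, Shan, Srinivas and Vijayaraghavan came within a factor $\exp(\tilde O(\sqrt d))$ of the volume of the best ball. With covariates, the basic benchmark is a linear predictor surrounded by a ball or an ellipsoid. Fitting least squares and covering the residuals can lose a factor $\exp(\Omega(d))$ against it.

We give a polynomial time algorithm that loses only $\exp(\tilde O((1+\beta)\sqrt d))$. Here $\beta$ is the root mean square residual of the benchmark, in units of its own radius. Nothing is assumed about the covariates, the noise, or which points are covered. The method also competes with covariate-dependent ellipsoids, with other symmetric convex shapes, and with unions of these. All of these guarantees come from one theorem: for any smooth convex likelihood model, one can efficiently learn a single density that is nearly as large as the likelihood of every parameter, on almost every example. Under a sparse LPN assumption, a loss of $\exp(d^{\Omega(1)})$ is necessary even for improper algorithms, and the linear growth of our radius ratio in $\beta$ is essentially optimal.

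## 1 Introduction

Let $\mathcal D$ be an arbitrary distribution over pairs $z=(x,y)$, with covariates $x\in\mathbb R^p$ and response $y\in\mathbb R^d$. For a coverage level $\delta$, we want sets $C(x)\subseteq\mathbb R^d$ that solve

$$\min\ \mathbb E\,\mathrm{vol}(C(x))\qquad\text{s.t.}\qquad \mathbb P_{\mathcal D}[y\in C(x)]\ge\delta .$$

This is the efficiency problem of conformal prediction. Any score can be calibrated to give the right coverage, so the difficulty lies in making the sets small.

Gao et al. (2025a) studied the computational side of this problem without covariates. For the supervised case they point to two common routes: covering the residuals of a fitted regression, or working with the conditional distribution. The second route requires density estimation in high dimensions. The first can fail badly.

**Covering residuals is not enough.** Let $x$ be uniform on the unit sphere of $\mathbb R^d$, and let $y=\pm x+u$, with a random sign and $u$ uniform in the unit ball. The unit ball around $x$ has coverage at least $1/2$. The least squares predictor is zero, and any fixed set containing a constant fraction of its residuals is $(\sqrt2-o(1))^d$ times larger than the unit ball. The predictor must therefore be chosen together with the points to be covered.

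> **Learning prediction sets competitive with a class.** An algorithm is $\Gamma$-competitive with a benchmark $C^\star$ of coverage at least $\delta+\gamma$ if, with probability at least $0.9$, it outputs a polynomial time membership test for sets $\widehat C(x)$ of coverage at least $\delta$ such that
> $$\sup_x\ \mathrm{vol}(\widehat C(x))^{1/d}\le\Gamma\cdot\big(\mathbb E\,\mathrm{vol}(C^\star(x))\big)^{1/d}.$$

**The family of tubes.** A *tube* is a benchmark $C^\star(x)=Wx+E$, where $W$ is any matrix and $E$ is any origin-centered ellipsoid. The vector $x$ may consist of arbitrary features, and we assume one of them is the constant $1$. Finding the smallest tube is the multivariate form of least median of squares regression (Rousseeuw, 1984). Let $\|\cdot\|_E$ be the norm with unit ball $E$. The *spread* of the tube is

$$\beta=\big(\mathbb E\,\|y-Wx\|_E^2\big)^{1/2}.$$

It measures how far away the uncovered points lie, and it is affine invariant. The example above has $\beta\le\sqrt3$. For constant $\gamma$, least squares gives $\Gamma=O(\beta)$.

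Throughout, $\delta+\gamma\le1$, and $\tilde O$ hides factors polylogarithmic in $p,d,k,1/\gamma$. Running times count real arithmetic operations, with elementary functions and spectral decompositions treated as exact.

### 1.1 Our Results

The first result gains a factor of about $\sqrt d$ over least squares.

**Theorem 1.1 (Competing with tubes).** *There is an algorithm using $\mathrm{poly}(p,d,1/\gamma)$ time and samples with the following guarantee. For every distribution $\mathcal D$ and every tube of coverage at least $\delta+\gamma$ and spread $\beta$, it is $\Gamma$-competitive with*

$$\Gamma=1+\tilde O\Big(\frac{1+\beta}{\gamma\sqrt d}\Big).$$

*The algorithm is not given $\beta$. Neither the running time nor $\Gamma$ depends on $\|W\|$ or on the condition number of $E$.*

For constant $\gamma$, the ratio tends to $1$ even when the uncovered points lie $d^{0.49}$ radii away. We know of no earlier polynomial time algorithm with $\Gamma=1+o(1)$ for this problem, even for balls and $\beta=2$. The output is improper: it is an implicitly described set, not necessarily convex.

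Without covariates the spread can be eliminated (Corollary 4.4). This recovers the $\exp(\tilde O(\sqrt d))$ volume ratio of Gao et al. (2025a), and gives $\Gamma=1+o(1)$ against ellipsoids of condition number up to $d^{0.49}$.

**Shapes that depend on the covariates.** Scale the responses so that $\|y\|\le\sqrt d$. For a convex body $K$, a *$\beta$-bounded $K$-family* is a benchmark

$$\{y: A(x)y-b(x)\in K\},$$

where $A$ and $b$ are linear in $x$, $A(x)$ is symmetric, and almost surely $I\preceq A(x)\preceq\beta I$ and $\|b(x)\|\le\beta\sqrt d$. Its center, size and axes may all vary with $x$.

**Theorem 1.2 (Convex shapes and unions).** *Let $\|y\|\le\sqrt d$ almost surely, and let $\beta,k\ge1$ be given with $\eta:=\beta\sqrt{k/(\gamma d)}\le1$. In time $\mathrm{poly}(p,d,k,1/\gamma)$ one can compete with every union of $k$ $\beta$-bounded $K$-families, with*

*(a) $\Gamma=\exp(\tilde O(\eta))$ if $K$ is the ball of radius $\sqrt d$;*

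*(b) $\Gamma=\exp(\tilde O(\sqrt\eta))$ if $K$ is any symmetric convex body, given by a projection oracle and scaled so that $\mathbb E\|G\|_K\le1$ for $G\sim N(0,I_d)$.*

Part (b) includes boxes whose sides depend on $x$.

**Competing with every parameter of a model.** Both theorems follow from a general one. Call $S(x,y)$ a *score* if $\int e^{-S(x,y)}dy\le1$ for every $x$. A score certifies volume, because

$$\mathrm{vol}\{y:S(x,y)\le\tau\}\le e^{\tau}.\tag{1}$$

A *smooth convex model* with $N$ parameters and range $H\ge1$ assigns to each example $z$ a function $L_z:\mathbb R^N\to\mathbb R$ and a matrix $Q_z\succeq0$. Writing $\|v\|_z^2=v^\top Q_zv$, we require:

- **(M1)** For each $w$, the function $z\mapsto L_z(w)$ is a score.
- **(M2)** $L_z$ is convex and differentiable, and $L_z(w+v)\le L_z(w)+\langle\nabla L_z(w),v\rangle+\frac12\|v\|_z^2$.
- **(M3)** $L_z(w)\ge L_z(0)-H$ for all $w$.

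The responses may lie in any measure space. We assume that $L_z$, $\nabla L_z$ and $Q_z$ can be evaluated efficiently. Put $\rho(w)=(\mathbb E\|w\|_z^2)^{1/2}$.

**Theorem 1.3 (One score for all parameters).** *Fix a smooth convex model and $\gamma,\zeta\in(0,1/2]$, and let $\Lambda=\ln(NH/(\gamma\zeta))$. For any distribution $\mathcal D$, one can compute an efficiently evaluable score $S$ using $\mathrm{poly}(N,H,1/\gamma,1/\zeta)$ time and samples. With probability at least $1-\zeta$, it satisfies, for all $w^\star\in\mathbb R^N$ simultaneously,*

$$\mathbb P_{z\sim\mathcal D}\Big[S(z)>L_z(w^\star)+O(\Lambda)\Big(1+\frac{\rho(w^\star)}{\sqrt\gamma}\Big)\Big]\le\gamma .$$

Maximum likelihood competes with $w^\star$ only on average. On the examples that $w^\star$ fits well, it can be worse by order $\rho(w^\star)^2$. Theorem 1.3 reduces this to about $\rho(w^\star)$, with only logarithmic dependence on the number of parameters.

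### 1.2 Hardness of Improper Learning

The hardness results of Gao et al. (2025a) concern algorithms that must output a ball. With covariates, lower bounds hold for every efficient representation.

**Theorem 1.4.** *Suppose sparse LPN is hard (Assumption 5.1), and let $\delta=1/2$ and $\gamma=1/4$. For every constant $C\ge1$ there is $c>0$ such that no algorithm whose training and membership tests take time $(pd)^C$ achieves either of the following against tubes whose cross-section is a ball:*

*(a) $\Gamma^d\le\exp(d^{c})$ whenever $\beta\le2$;*

*(b) $\Gamma=\tilde O((1+\beta)^{1-\varepsilon})$ for a fixed $\varepsilon\in(0,1)$.*

*The hard instances have $p=d^{O(\log d)}$ and $\beta\le d^{O(1)}$.*

For constant spread, the best volume ratio in polynomial time thus has the form $\exp(d^{\Theta(1)})$. We do not show that the exponent $1/2$ is optimal, and leave this open.

### 1.3 Application to Conformal Prediction

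**Theorem 1.5.** *In the setting of Theorem 1.1 or Theorem 1.2, there is a polynomial time conformal predictor with the following properties.*

*(a) If the training examples and the test example are exchangeable, it covers the test response with probability at least $\delta$.*

*(b) If they are i.i.d., then with probability at least $0.9$ its sets satisfy the volume bound of the corresponding theorem.*

### 1.4 Prior and Related Algorithmic Approaches

**Confidence sets without covariates.** The algorithm of Gao et al. (2025a) pays in volume for the few directions of high variance, and uses the mean in the others. Our algorithm also exchanges volume for directions of high variance. For ellipsoids of condition number $\chi$, Gao et al. (2025b) obtain $\Gamma=O(\chi)^{O(t)}$ while multiplying the miscoverage by $O(1/t)$. Under the Small Set Expansion hypothesis, they show that a polynomial dependence on $\chi$ is necessary when the output is an ellipsoid and the coverage slack is small.

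**Volume minimization with covariates.** For scalar responses, Gao et al. (2025c) prove volume guarantees given an accurate estimate of the conditional distribution. Le Bars and Humbert (2025) analyze the statistical error of empirical length minimization. For vector responses, Braun et al. (2025, 2026) minimize volume by nonconvex optimization.

**Robust and mixed regression.** List-decodable methods recover parameters when most points are outliers (Charikar et al., 2017; Karmalkar et al., 2019; Das et al., 2023). They need moment or anti-concentration conditions on the inliers. We use top eigenvectors of the second moment of gradients, as does Sever (Diakonikolas et al., 2019). Sever removes the points that such an eigenvector singles out. We give those points a better parameter.

**Greedy approximation and coding.** Our encoder is a form of matching pursuit (Mallat and Zhang, 1993), with a rescaling step as in Barron et al. (2008) and Petrova (2016). Its score is a two-part code length (Barron and Cover, 1991). The new ingredient is that a suitable dictionary can be learned from an arbitrary distribution. The hardness proof adapts the reduction of Daniely (2016), which interpolates parity by a polynomial of low degree.

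### 1.5 Applications in Statistics

1. *Mixtures.* Apply Theorem 1.3 with $\gamma/k$ in place of $\gamma$. The score then competes with $\min_{i\le k}L_z(w_i)$, and hence with the log-likelihood of every $k$-component mixture of the model. The mixing weights may depend arbitrarily on $x$, and the data need not come from a mixture.

2. *Sequence prediction.* Let $y$ be a string of $d$ symbols from an alphabet of size $q$. Predict each symbol by a softmax whose logits are linear in given features of $x$ and the earlier symbols. This is a smooth convex model with $H=O(d\log q)$, in which $\|w\|_z^2$ is the sum of all squared logits. One learned score is within $\tilde O(\sqrt{dq/\gamma})$ of the negative log-likelihood of any such predictor with bounded logits, on all but a $\gamma$ fraction of strings.

## 2 Technical Overview

By (1), it is enough to give the responses covered by the benchmark short descriptions. Consider a ball of radius $\sqrt d$, and take $L_z(W)=\frac12\|y-Wx\|^2+\frac d2\ln2\pi$. After subtracting the least squares fit, the benchmark has $\rho=\rho(W^\star)=O(\beta\sqrt d)$.

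**Each example gets its own parameter.** We learn a polynomially long list of directions $g$ in parameter space. An example starts at $w=0$ and reads the list in order. It moves along a direction only if doing so reduces its own loss by at least a threshold $\lambda$. Describing a move costs a logarithmic amount $c$, and skipping a direction costs nothing. The score is the final loss plus the cost of the moves.

**Useful directions are eigenvectors.** Let $u_z$ be the current gradient of example $z$. A move along $g$ gains about $\langle u_z,g\rangle^2/\|g\|_z^2$. Each example chooses its own sign and step size, so outliers cannot cancel the signal from the inliers. We therefore look for $g$ with

$$\mathbb E\langle u_z,g\rangle^2\gtrsim\lambda\,\mathbb E\|g\|_z^2,$$

which is an eigenvector problem.

If no such $g$ exists, then $|\langle u_z,w^\star\rangle|\lesssim\rho\sqrt\lambda$ for most $z$. Each move also rescales $w$, which keeps $\langle u_z,w\rangle\le1$. By convexity, most examples then have loss within $O(\rho\sqrt\lambda)$ of $L_z(w^\star)$.

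**Decreasing thresholds.** A single threshold allows about $\rho^2/\lambda$ moves and leaves a gap of $\rho\sqrt\lambda$. Balancing these gives only $\rho^{4/3}$. We decrease $\lambda$ geometrically instead. The stage with threshold $\lambda$ then starts with a gap of $O(\rho\sqrt\lambda)$, so an example makes only $O(\rho/\sqrt\lambda)$ moves in that stage before it overtakes $w^\star$. Moves made after that point pay for themselves. The total overhead is $\tilde O(\rho)$.

## 3 Learning a Score that Competes with Every Parameter

This section proves Theorem 1.3. Set

$$n_0=\Big\lceil\frac{12N}{\gamma\zeta}\Big\rceil,\quad \varepsilon=\frac{\zeta}{9Nn_0},\quad T=\Big\lceil\frac{4H^2}{\varepsilon}\Big\rceil,\quad \bar h=\frac{4H}{\sqrt\varepsilon},\quad M=\lceil H^2\bar h^2\rceil,$$

$$\mathcal G=\{(s,h)\in(\tfrac1M\mathbb Z)^2:\ 0\le s\le1,\ |h|\le\bar h\},\qquad c=\ln(2T|\mathcal G|),\qquad\lambda_j=4^jc .$$

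Let $J$ be the largest $j\ge0$ with $\lambda_j\le H$, and let $J=-1$ if there is none. Then $1\le c=O(\Lambda)$ and $J+2=O(\Lambda)$. A *dictionary* is a list of at most $T$ pairs $(g,\lambda)$ with $g\in\mathbb R^N$ and $\lambda\ge c$.

> **Algorithm Encode**
>
> **Input:** a dictionary and an example $z$.
>
> 1. Set $w=0$.
> 2. For each entry $(g,\lambda)$ in order, let $w'$ minimize $L_z$ over $\{s(w+hg):(s,h)\in\mathcal G\}$, breaking ties in a fixed order. If $L_z(w')\le L_z(w)-\lambda$, *move*: set $w=w'$.
> 3. Let $w_z$ be the final point, $m_z$ the number of moves, and $u_z=\nabla L_z(w_z)$. Return
> $$S(z)=L_z(w_z)+c\,m_z+\ln2.$$

> **Algorithm Learn_Dictionary**
>
> 1. Draw $z_1,\dots,z_{n_0}$. Let $Q_0=\sum_iQ_{z_i}$, and let $B$ be the pseudoinverse of $Q_0^{1/2}$. Call $z$ *regular* if $Q_z\preceq Q_0$. Start with the empty dictionary.
> 2. For stages $j=J,J-1,\dots,0$, repeat:
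>    - Run Encode on $n_1$ fresh samples to form the empirical estimate $\widehat G$ of
>    $$G=\mathbb E\big[\mathbf 1_{\rm reg}(z)\,B(u_zu_z^\top-4\lambda_jQ_z)B\big].$$
>    - If $\widehat G\preceq2\varepsilon I$, end the stage.
>    - Otherwise append $(Bv,\lambda_j)$, where $v$ is a unit top eigenvector of $\widehat G$. If the dictionary already has $T$ entries, halt instead.

The sample size $n_1$ is a polynomial, fixed in Lemma 3.4. There are at most $T+J+2$ rounds, so both algorithms run in polynomial time.

**Lemma 3.1 (Every dictionary gives a score).** *For every dictionary, $S$ is a score.*

*Proof.* A move is specified by an entry and an element of $\mathcal G$. A sequence $\pi$ of moves determines its endpoint $w_\pi$ independently of $z$, and there are at most $(T|\mathcal G|)^m$ sequences of length $m$. By (M1),

$$\int e^{-S(x,y)}dy\le\frac12\sum_\pi e^{-c|\pi|}\int e^{-L_{(x,y)}(w_\pi)}dy\le\frac12\sum_{m\ge0}2^{-m}=1.\qquad∎$$

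**Lemma 3.2 (Invariants of the encoder).** *Throughout Learn_Dictionary, every $z$ satisfies*

$$m_z\le H,\qquad\langle u_z,v\rangle^2\le2H\|v\|_z^2\quad\text{for all }v.\tag{2}$$

*Every regular $z$ also satisfies $\langle u_z,w_z\rangle\le1$.*

*Proof.* Each move lowers $L_z$ by at least $1$, so (M3) gives $m_z\le H$. Since $L_z(w_z)\le L_z(0)$, conditions (M2) and (M3) give $-H\le t\langle u_z,v\rangle+\frac{t^2}2\|v\|_z^2$ for all real $t$. This proves (2).

Now let $z$ be regular. Every dictionary vector has $\|g\|_z^2\le g^\top Q_0g\le1$. The last claim is trivial if $w_z=0$. Otherwise the last move produced $w_z=sv$, with $v=w+hg$ and $s\ge1/M$. By the triangle inequality, $\|v\|_z\le H\bar h\le\sqrt M$. The point $(s-1/M)v$ was also a candidate, so

$$0\le L_z\big((s-\tfrac1M)v\big)-L_z(sv)\le-\frac{\langle u_z,v\rangle}M+\frac{\|v\|_z^2}{2M^2}.$$

Thus $\langle u_z,v\rangle\le1/2$, and so $\langle u_z,w_z\rangle\le1$. ∎

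The next lemma is a standard leave-one-out bound. It lets us avoid any assumption on the tails of $\mathcal D$.

**Lemma 3.3.** *If $P,P_1,\dots,P_n$ are i.i.d. positive semidefinite $N\times N$ matrices, then $\mathbb P[P\not\preceq\sum_iP_i]\le2N/n$.*

*Proof.* Let $U=P+\sum_iP_i$. The $n+1$ numbers $\mathrm{tr}(U^+P)$ and $\mathrm{tr}(U^+P_i)$ are exchangeable and sum to at most $N$. By Markov's inequality, $\mathrm{tr}(U^+P)\le1/2$ except with probability $2N/n$. In that case $P\preceq U/2$, which means $P\preceq\sum_iP_i$. ∎

**Lemma 3.4 (The good event).** *For a polynomially large $n_1$, the following hold with probability at least $1-\zeta$:*

1. *the irregular examples have mass at most $\gamma/2$;*
2. *$3\varepsilon\,w^\top Q_0w\le\rho(w)^2$ for all $w$;*
3. *$\|\widehat G-G\|_{\rm op}\le\varepsilon$ in every round.*

*Proof.* We show that each item fails with probability at most $\zeta/3$.

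For item 1, Lemma 3.3 bounds the expected irregular mass by $\gamma\zeta/6$. Apply Markov's inequality.

For item 2, note that $\rho^2$ is a quadratic form on the subspace where it is finite. Choose a basis of this subspace consisting of $\rho$-orthonormal vectors $e_i$ and of vectors with $\rho=0$. The latter lie in $\ker Q_0$ almost surely. By Cauchy–Schwarz, $w^\top Q_0w\le\rho(w)^2\sum_ie_i^\top Q_0e_i$. The sum has expectation at most $Nn_0$. So it is at most $3Nn_0/\zeta=1/(3\varepsilon)$, except with probability $\zeta/3$.

For item 3, regular examples have $BQ_zB\preceq I$, and $\|Bu_z\|^2\le2H$ by (2). The matrices being averaged therefore have Frobenius norm at most $6H\sqrt N$. Conditionally on the past, $\mathbb E\|\widehat G-G\|_F^2\le36H^2N/n_1$. Take $n_1=\lceil108H^2N(T+J+2)/(\zeta\varepsilon^2)\rceil$ and use a union bound over the rounds. ∎

For the rest of this section we assume the good event.

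**Lemma 3.5 (Every entry helps many examples).** *Each new entry causes a move on a set of mass at least $\varepsilon/(4H)$. Consequently the algorithm completes all of its stages.*

*Proof.* Let $(g,\lambda)$ be the new entry, with $g=Bv$, and let $u_z$ be the gradient before it is appended. Put

$$X(z)=\mathbf 1_{\rm reg}(z)\big(\langle u_z,g\rangle^2-4\lambda\|g\|_z^2\big).$$

Then $\mathbb EX=v^\top Gv\ge\varepsilon$, and $X\le2H$ by (2). Hence $X\ge\varepsilon/2$ on a set of mass at least $\varepsilon/(4H)$.

Fix $z$ in this set and let $\mu=\|g\|_z^2+\varepsilon/(8\lambda)$. Then $\langle u_z,g\rangle^2\ge4\lambda\mu$ and $\varepsilon/(8H)\le\mu\le2$. By (2), the step $h^*=-\langle u_z,g\rangle/\mu$ has $|h^*|\le\sqrt{2H/\mu}\le\bar h$. Round it toward zero to a multiple $h$ of $1/M$. By (M2),

$$L_z(w_z+hg)-L_z(w_z)\le h\langle u_z,g\rangle+\frac{\mu h^2}2=-\frac{\langle u_z,g\rangle^2}{2\mu}+\frac{\mu(h-h^*)^2}2\le-2\lambda+1\le-\lambda .$$

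So $z$ moves. If the algorithm ever found a $(T+1)$-st entry, appending it would give $\mathbb E\,m_z\ge(T+1)\varepsilon/(4H)>H$. This contradicts (2). ∎

### 3.1 Completing the Proof of Theorem 1.3

Fix $w^\star$ with $\rho=\rho(w^\star)<\infty$. Let $w_z^j$ and $u_z^j$ be the encoder's point and gradient at the end of stage $j$, and let the index $J+1$ denote the initial state. Entries are only appended, so these are also the intermediate states of the final encoder. We claim that

$$\mathbb E\big[\mathbf 1_{\rm reg}\langle u_z^j,w^\star\rangle^2\big]\le5\lambda_j\rho^2\qquad(0\le j\le J+1).\tag{3}$$

For $j=J+1$ this follows from (2), because $\lambda_{J+1}>H$. For $j\le J$, the stage ended with $G\preceq3\varepsilon I$. Test this inequality on $v=Q_0^{1/2}w^\star$. The vector $Bv-w^\star$ lies in $\ker Q_0$. For regular $z$ it therefore has zero $\|\cdot\|_z$-norm, and by (2) it is orthogonal to $u_z^j$. So the left side of (3) is at most $4\lambda_j\rho^2+3\varepsilon\,w^{\star\top}Q_0w^\star\le5\lambda_j\rho^2$.

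Define

$$\xi(z)=\max_{0\le j\le J+1}\frac{|\langle u_z^j,w^\star\rangle|}{\sqrt{\lambda_j}}.$$

By (3), $\mathbb E[\mathbf 1_{\rm reg}\,\xi^2]\le5(J+2)\rho^2$. Hence, outside a set of mass $\gamma$, the example $z$ is regular and $\xi(z)\le\rho\sqrt{10(J+2)/\gamma}$. Fix such a $z$ and let $\ell^\star=L_z(w^\star)+1$. By convexity and Lemma 3.2,

$$L_z(w_z^j)\le L_z(w^\star)+\langle u_z^j,w_z^j-w^\star\rangle\le\ell^\star+\xi\sqrt{\lambda_j}.\tag{4}$$

Call a move *early* if the loss after it is still at least $\ell^\star$. By (4), stage $j$ starts with loss at most $\ell^\star+2\xi\sqrt{\lambda_j}$. Each of its moves gains at least $\lambda_j$, so it has at most $2\xi/\sqrt{\lambda_j}$ early moves. Summing over the stages gives at most $4\xi/\sqrt c$ early moves.

Consider $F=L_z(w)+c\cdot(\text{number of moves so far})$. It never increases, because every move gains at least $c$. There are two cases.

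- If the loss never falls below $\ell^\star$, all moves are early. By (4) with $j=0$, the final value of $F$ is at most $\ell^\star+\xi\sqrt c+4\xi\sqrt c$.
- Otherwise, at the first moment when the loss is below $\ell^\star$, we have $F\le\ell^\star+4\xi\sqrt c+c$. The final value is no larger.

In both cases

$$S(z)\le L_z(w^\star)+5\xi\sqrt c+c+2\le L_z(w^\star)+O(\Lambda)\big(1+\rho/\sqrt\gamma\big).\qquad∎$$

## 4 Finding Prediction Sets Competitive with Tubes and Convex Shapes

**Lemma 4.1 (From scores to sets).** *Given a score $S$ and $O(\gamma^{-2}\log(2/\zeta))$ fresh samples, one can find a threshold $\hat\tau$ with the following properties, with probability $1-\zeta$. The sets $\widehat C(x)=\{y:S(x,y)\le\hat\tau\}$ have coverage at least $\delta$, and $\hat\tau\le\tau$ whenever $\mathbb P[S\le\tau]\ge\delta+\gamma/2$.*

*Proof.* Take the empirical $(\delta+\gamma/4)$-quantile of $S$, and apply the Dvoretzky–Kiefer–Wolfowitz inequality with accuracy $\gamma/4$. ∎

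By (1), these sets have volume at most $e^{\hat\tau}$ for every $x$. It remains to bound the score on the examples covered by the benchmark.

### 4.1 A Model for Affine Images

The natural loss $\psi(Ay-b)-\ln\det A$ is neither smooth nor bounded below. We modify the logarithm in a way that preserves (M1).

Let the response space be $\{\|y\|\le R\}$ with $R\ge1$. Fix $0<\sigma\le1$ and $0<a_0\le1\le a_1$, and put $\kappa=8\ln(eR/\sigma)$. Let $\phi$ be the $C^1$ function that equals $-\ln t$ on $[a_0,a_1]$, has $\phi''=\kappa/a_0^2$ to the left of this interval, and has $\phi''=1/a_1^2$ to the right.

**Lemma 4.2.** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex and minimized at $0$, with a $\sigma^{-2}$-Lipschitz gradient. Suppose $e^{-\psi}$ is bounded by the density of a mixture of Gaussians of covariance $\sigma^2I$. Let $w=(A,b)$ range over pairs of linear functions of $x$, with $A(x)$ symmetric. Then*

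$$L_z(w)=\psi\big(A(x)y-b(x)\big)+\mathrm{tr}\,\phi(A(x))$$

*is a smooth convex model, with $N=O(pd^2)$, $H=d(\kappa+\ln(a_1/a_0))$, and*

$$\|w\|_z^2=\sigma^{-2}\|A(x)y-b(x)\|^2+\kappa a_0^{-2}\|A(x)\|_F^2 .$$

*Proof.* (M1) Comparing second derivatives gives $\phi(t)\ge-\ln t$ for $t\ge a_0/2$. For $t\le a_0/2$ we have $\phi(t)\ge\kappa/8\ge\ln(R/\sigma)$.

Let $t_i$ be the eigenvalues of $A(x)$. In its eigenbasis, the response space lies in $[-R,R]^d$. Evaluate any Gaussian density of covariance $\sigma^2I$ at $A(x)y-b(x)$ and integrate over this cube. The integral factorizes, and is at most

$$\prod_i\min\{1/|t_i|,\ R/\sigma\}\le e^{\mathrm{tr}\,\phi(A(x))}.$$

Averaging over the mixture proves (M1).

(M2) Let symmetric matrices $A,A'$ have eigenpairs $(t_i,e_i)$ and $(t_j',e_j')$. Then

$$\mathrm{tr}\big[\phi(A')-\phi(A)-\phi'(A)(A'-A)\big]=\sum_{i,j}\langle e_i,e_j'\rangle^2\big[\phi(t_j')-\phi(t_i)-\phi'(t_i)(t_j'-t_i)\big].$$

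Since $0\le\phi''\le\kappa/a_0^2$, this lies between $0$ and $\frac{\kappa}{2a_0^2}\|A'-A\|_F^2$. The term involving $\psi$ is handled by the hypothesis on $\psi$.

(M3) We have $\phi(0)-\min\phi=\ln(a_1/a_0)+\kappa/2+3/2\le\kappa+\ln(a_1/a_0)$, and $\psi\ge\psi(0)$. ∎

We use two choices of $\psi$.

*For the ball $K$ of radius $\sqrt d$,* take $\sigma=1$ and $\psi(v)=\frac12\|v\|^2+\frac d2\ln2\pi$. By Stirling's formula,

$$\psi(v)\le\tfrac d2\ln(2\pi e)\le\ln\mathrm{vol}(K)+O(\ln2d)\qquad\text{for }v\in K.\tag{5}$$

*For a symmetric convex body with $\mathbb E\|G\|_K\le1$,* take

$$\psi(v)=\frac{\mathrm{dist}(v,K)^2}{2\sigma^2}+\ln\big(2\,\mathrm{vol}((1+2\sigma)K)\big).$$

This function is convex with a $\sigma^{-2}$-Lipschitz gradient. To check the mixture condition, write $v=v_0+v_1$ with $v_0\in K$ and $\|v_1\|=\mathrm{dist}(v,K)$. Then

$$\mathbb P[v-\sigma G\in(1+2\sigma)K]\ge\mathbb P[G\in v_1/\sigma+2K]\ge e^{-\|v_1\|^2/2\sigma^2}\,\mathbb P[G\in2K]\ge\tfrac12e^{-\|v_1\|^2/2\sigma^2}.$$

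The middle step uses the symmetry of $K$ and $\cosh\ge1$. The last step is Markov's inequality. So $e^{-\psi}$ is at most the density of $\mathrm{Unif}((1+2\sigma)K)*N(0,\sigma^2I)$. Moreover,

$$\psi(v)\le\ln\mathrm{vol}(K)+2\sigma d+1\qquad\text{for }v\in K.\tag{6}$$

The algorithm does not need to know $\mathrm{vol}(K)$, since an additive constant in the loss does not change the output sets.

*Proof of Theorem 1.2.* Use Lemma 4.2 with $R=\sqrt d$, $a_0=1$ and $a_1=\beta$. Take $\sigma=1$ in part (a) and $\sigma=\sqrt\eta$ in part (b). Let $C_i^\star$ be the components of the benchmark, with parameters $w_i$. Then $\rho(w_i)^2\le\beta^2d(4/\sigma^2+\kappa)$.

Apply Theorem 1.3 with slack $\gamma/(4k)$ and $\zeta=0.01$. Outside a set of mass $\gamma/4$,

$$S(z)\le\min_iL_z(w_i)+\tilde O(\eta d/\sigma).$$

Let $V=\mathbb E\,\mathrm{vol}(C^\star(x))$. Outside another set of mass $\gamma/4$, we have $\mathrm{vol}(C^\star(x))\le4V/\gamma$. Also $\mathrm{vol}(C_i^\star(x))=\mathrm{vol}(K)/\det A_i(x)$. So if $y\in C_i^\star(x)$, then (5) and (6) bound $L_z(w_i)-\ln(4V/\gamma)$ by $O(\ln2d)$ in part (a), and by $2\sigma d+1$ in part (b).

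With probability at least $\delta+\gamma/2$, therefore, $S\le\ln V+\tilde O(\eta d)$ in part (a), and $S\le\ln V+\tilde O(\sqrt\eta\,d)$ in part (b). Lemma 4.1 completes the proof. ∎

### 4.2 Completing the Proof of Theorem 1.1

Theorem 1.1 follows from Lemma 4.1 and the next proposition.

**Proposition 4.3.** *In time $\mathrm{poly}(p,d,1/\gamma)$ one can compute a score $S$ with the following property. For each tube $Wx+E$, and $\Gamma$ as in Theorem 1.1, with probability at least $0.95$,*

$$\mathbb P\big[y\in Wx+E\ \text{ and }\ S(z)>\ln(\Gamma^d\,\mathrm{vol}(E))\big]\le\gamma/2 .$$

*Proof.* Let $\gamma'=\gamma/8$ and write $\|r\|_E^2=r^\top\Theta r$. We may assume $\beta<\infty$.

**Step 1: Preconditioning.** View $z$ as a column vector. Draw $n=\lceil200(p+d)/\gamma'\rceil$ samples, and put $V_0=\sum_iz_iz_i^\top$ and $\varepsilon_1=1/(200n)$. By Lemma 3.3 and Markov's inequality, each of the following holds with probability $0.99$:

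- the event $\{zz^\top\preceq V_0\}$ has mass at least $1-\gamma'$;
- $\sum_i\|y_i-Wx_i\|_E^2\le100n\beta^2$.

Let $\mathcal D'$ be $\mathcal D$ conditioned on $zz^\top\preceq V_0$, and let $\mathbb E'$ denote its expectation. We sample from $\mathcal D'$ by rejection, with a fixed polynomial budget that suffices with probability $0.99$. Note that $\mathbb E'\|y-Wx\|_E^2\le2\beta^2$.

Under $\mathcal D'$, polynomially many samples estimate $V=\mathbb E'zz^\top$ to within $\pm\varepsilon_1V_0$, with probability $0.99$. Adding $\varepsilon_1V_0$ to the empirical matrix gives $\widehat V$ with

$$V\preceq\widehat V\preceq V+2\varepsilon_1V_0,\qquad\widehat V\succeq\varepsilon_1V_0 .$$

For a matrix $U$, let $\Sigma(U)=[-U\ \ I]\,\widehat V\,[-U\ \ I]^\top$. Put $W_0=\widehat V_{yx}\widehat V_{xx}^+$ and $\Sigma=\Sigma(W_0)$. Completing the square gives $\Sigma\preceq\Sigma(W)$. With $r=y-W_0x$, we obtain under $\mathcal D'$

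$$\mathrm{tr}(\Theta\Sigma)\le3\beta^2,\qquad\mathbb E'rr^\top\preceq\Sigma,\qquad rr^\top\preceq\Sigma/\varepsilon_1 .$$

If $\Sigma$ is singular, the null sets $W_0x+\mathrm{range}(\Sigma)$ cover all of $\mathcal D'$. We give them score $-\infty$, give all other points score $+\infty$, and are done.

Otherwise replace $y$ by $\Sigma^{-1/2}r$. This preserves volume ratios and maps tubes to tubes. In the new coordinates,

$$\|y\|\le R:=\varepsilon_1^{-1/2},\qquad\mathbb E'yy^\top\preceq I .$$

The tube becomes $\{\|A(y-Wx)\|^2\le d\}$, with a new $W$ and $A=(d\,\Sigma^{1/2}\Theta\Sigma^{1/2})^{1/2}$. It satisfies

$$\|A\|_F^2\le3d\beta^2,\qquad\mathbb E'\|A(y-Wx)\|^2\le2d\beta^2 .\tag{7}$$

Take the model of Lemma 4.2 with the Gaussian $\psi$, $a_0=\sqrt{\gamma'}/2$ and $a_1=2d$. Run Theorem 1.3 on $\mathcal D'$ with slack $\gamma'$ and $\zeta=0.01$. Set $S=+\infty$ where $\|y\|>R$.

**Step 2: The case $\beta\le\sqrt d$.** By (7), $A\preceq a_1I$. However, $A$ may have eigenvalues below $a_0$. These correspond to long axes, which we shorten. Let $P$ project onto their eigenspace, and let $k$ be its rank. Define $w^\star=(A',b')$ by

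$$A'=A(I-P)+e\,a_0P,\qquad b'(x)=A(I-P)Wx .$$

The eigenvalues of $A'$ lie in $[a_0,a_1]$, and $-\ln\det A'\le-\ln\det A-k$. Furthermore,

$$\|A'y-b'(x)\|^2\le\|A(y-Wx)\|^2+e^2a_0^2\|Py\|^2 .$$

Outside a set of $\mathcal D'$-mass $\gamma'$, we have $\|Py\|^2\le k/\gamma'$, so the last term is at most $2k$. For such examples in the tube, (5) gives

$$L_z(w^\star)\le\tfrac d2\ln(2\pi e)-\ln\det A\le\ln\mathrm{vol}(E)+O(\ln2d).$$

By (7), $\rho(w^\star)^2=O(\kappa d(1+\beta^2/\gamma))$. So all examples in the tube, apart from a set of $\mathcal D$-mass at most $3\gamma'\le\gamma/2$, satisfy

$$S(z)\le\ln\mathrm{vol}(E)+d\,\Lambda_1\Big(\frac1{\sqrt{\gamma d}}+\frac{\beta}{\gamma\sqrt d}\Big).\tag{8}$$

Here $\Lambda_1\ge1$ is a known polylogarithmic factor that does not depend on $\beta$.

**Step 3: General $\beta$.** First suppose $\gamma d\ge\Lambda_1^2$. Let $t=\max\{1,\Lambda_1\beta/(\gamma\sqrt d)\}$. The larger tube $Wx+tE$ has spread $\beta/t\le\sqrt d$, so (8) applies to it. This gives $\Gamma=te^\theta$, where

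$$\theta=\frac{\Lambda_1}{\sqrt{\gamma d}}+\frac{\Lambda_1\beta}{t\gamma\sqrt d}\le2 .$$

If $t=1$ then $\Gamma\le1+4\theta$, and otherwise $\Gamma\le e^2t$. Both bounds have the required form.

If $\gamma d<\Lambda_1^2$, we use instead the score of the uniform density on $\{\|y\|^2\le d/\gamma'\}$. This ball has $\mathcal D'$-mass at least $1-\gamma'$. By (7) and the AM–GM inequality, its radius ratio is

$$\frac{(\det A)^{1/d}}{\sqrt{\gamma'}}\le\beta\sqrt{3/\gamma'}=O\Big(\frac{\Lambda_1\beta}{\gamma\sqrt d}\Big).\qquad∎$$

**Corollary 4.4 (No covariates).** *For an arbitrary distribution on $\mathbb R^d$, one can compete in time $\mathrm{poly}(d,1/\gamma)$ with any ellipsoid of condition number $\chi$, with $\Gamma=1+\tilde O(\chi/(\gamma\sqrt d))$.*

*Proof.* We use the coarse balls of Gao et al. (2025a). Draw $O(1/\gamma)$ points and consider all balls $B(y_i,\|y_i-y_j\|)$. Let $y_i$ be the first sample in the benchmark, and let $y_j$ be the sample in the benchmark farthest from it. With probability $0.99$, the ball for this pair misses at most $\gamma/4$ of the benchmark's mass. Conditioned on this ball, the benchmark has spread at most $3\chi$.

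Apply Proposition 4.3 with $\gamma/2$ to the distribution conditioned on each ball, abandoning any run that exhausts its sampling budget. The correct ball has mass at least $3\gamma/4$, so a polynomial budget suffices for it. Calibrate all the scores on $\mathcal D$ by Lemma 4.1 and a union bound, and keep the one with the smallest threshold. ∎

## 5 Hardness of Improper Learning

Let $\ell=\lceil\ln n\rceil$, and let $s\in\{\pm1\}^n$ be a uniformly random secret. A *planted* sparse LPN sample is a pair $(v,b)$. Here $v$ is the indicator vector of a random $\ell$-subset of $[n]$, and $b=\prod_{i:v_i=1}s_i$ is flipped with probability equal to the noise rate. In a *null* sample, $b$ is an independent random sign.

**Assumption 5.1 (Sparse LPN).** *For some $\alpha>0$, no algorithm running in time $n^{\alpha\ell}$ distinguishes planted samples with noise rate $n^{-\alpha}$ from null samples with advantage $1/n$ for all large $n$.*

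This is a logarithmic-sparsity version of the noisy XOR assumptions of Feige (2002) and Alekhnovich (2003). For small $\alpha$, the known attacks with $n^{\alpha\ell}$ samples take time $\exp(n^{\Omega(1)})$.

*Proof of Theorem 1.4.* The reduction hides many pseudorandom bits in the response, in such a way that a linear predictor usually gets all of them right.

**A polynomial for parity.** Let $L\ge2$ be a large constant depending on $C$ and $\alpha$. Choose an integer $D\in[\ell/L,\ell/L+2]$ with $D\equiv\ell\pmod2$. The noiseless label is $(-1)^{(\ell-\langle s,v\rangle)/2}$. Let $P$ be the polynomial of degree at most $D$ that interpolates $t\mapsto(-1)^{(\ell-t)/2}$ at $-D,-D+2,\dots,D$. By Lagrange's formula, for $|t|\le\ell$,

$$|P(t)|\le\sum_{j=0}^D\frac{(2\ell)^D}{2^Dj!(D-j)!}\le\Big(\frac{2e\ell}D\Big)^D\le n^{1/8},$$

provided $L$ and then $n$ are large.

Except with probability $e^{-\Omega(\sqrt n)}$, the secret satisfies $|\sum_is_i|\le n^{3/4}$. For such a secret, Hoeffding's inequality for sampling without replacement gives

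$$\mathbb P\big[P(\langle s,v\rangle)\ne b\big]\le n^{-\alpha}+2e^{-(D-1)^2/(2\ell)}\le n^{-\alpha}+n^{-1/(3L^2)}.\tag{9}$$

**The instance.** Let $c_0=\min\{\alpha/2,1/(4L^2)\}$. Take integers $m\le d\le n$ and $r$ with $mr\le n^{c_0}$. Use $mr$ independent instances, indexed by $1\le i\le m$ and $0\le j<r$, which are either all planted or all null.

To generate an example, draw one sample $(v_{ij},b_{ij})$ from each instance. Let $x$ list all monomials of degree at most $D$ in each $v_{ij}$, so that $p\le n^{D+1}$. Put $a=10\sqrt m$. Let $u$ be uniform in the ball $E$ of radius $\sqrt d$, and set

$$y=u+a\sum_{i=1}^m\Big(\sum_{j<r}2^jb_{ij}\Big)e_i .$$

We claim that no learner running in time $(pd)^C$ achieves volume ratio $2^{mr}/10$ on the planted instances.

**The planted case has a good tube.** Replace each $b_{ij}$ in the sum by $P(\langle s_{ij},v_{ij}\rangle)$. The result is a linear function $Wx$. By (9) and a union bound, the tube $Wx+E$ has coverage $1-o(1)$. We always have

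$$\|y-Wx\|\le\sqrt d+20m\,2^rn^{1/8}\le\sqrt d+2^rn^{1/4},$$

so its spread satisfies

$$\beta\le1+2^rn^{1/4}/\sqrt d .\tag{10}$$

**Random responses need a large set.** Generate $y'$ in the same way as $y$, but from fresh uniform signs and fresh noise $u'$. Each coordinate of $u'$ has variance at most $1$. So with probability at least $0.99$, we have $|u_i'|<a$ for all $i\le m$.

Distinct sign patterns give centers that differ by at least $2a$ in some coordinate. On this event, then, the $2^{mr}$ components have disjoint supports, and the density of $y'$ is at most $2^{-mr}/\mathrm{vol}(E)$. Any set of volume at most $2^{mr}\mathrm{vol}(E)/10$ therefore contains $y'$ with probability at most $0.11$.

**The distinguisher.** Run the learner, enforcing its time bound. Draw a fresh example $(x,y)$ and an independent $y'$, and compute

$$Z=\mathbf 1[y\in\widehat C(x)]-\mathbf 1[y'\in\widehat C(x)].$$

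In the null case $\mathbb EZ=0$. In the planted case $\mathbb EZ\ge0.9(0.5-0.11)-0.1-o(1)\ge0.2$. Accepting with probability $(1+Z)/2$ thus has advantage $0.1$.

A hybrid argument gives advantage at least $0.1/(mr)\ge1/n$ on a single instance. The running time is $n^{O(C)(D+2)}$, which is at most $n^{\alpha\ell}$ when $L$ and $n$ are large. This contradicts Assumption 5.1 and proves the claim.

**Parameters.** For part (a), take $d=n$, $r=1$ and $m=\lfloor n^{c_0}\rfloor$. Then $\beta\le2$ by (10), and $2^{m}/10\ge\exp(d^{c})$ for $c=c_0/2$.

For part (b), take $d=m=\lfloor n^{c_0/2}\rfloor$ and $r=\lceil\varepsilon^{-1}\log_2n\rceil$. By (10), $1+\beta\le2^r\sqrt n$, so $(1+\beta)^{1-\varepsilon}\le2^r/\sqrt n$. The assumed guarantee would give $\Gamma\le2^r/10$ for large $n$, and hence volume ratio at most $2^{mr}/10$. ∎

## 6 Application to Conformal Prediction

*Proof of Theorem 1.5.* We use split conformal prediction (Vovk et al., 2005). Compute the score $S$ of Section 4 from a fixed initial portion of the data, using an arbitrary score if that portion runs out. Let $z_1,\dots,z_n$ be the remaining training examples, where $n$ is a large constant times $\gamma^{-2}$. Let $\hat\tau$ be the $\lceil\delta(n+1)\rceil$-th smallest of their scores, and output $\widehat C(x)=\{y:S(x,y)\le\hat\tau\}$.

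For part (a), condition on the initial portion. The $n$ calibration scores and the test score are exchangeable, so the test score is at most $\hat\tau$ with probability at least $\delta$.

For part (b), let $\tau=\ln(\Gamma^d\,\mathbb E\,\mathrm{vol}(C^\star(x)))$. By Section 4, with probability at least $0.95$ the score satisfies $\mathbb P[S\le\tau]\ge\delta+\gamma/2$. By Hoeffding's inequality, with probability $0.99$ at least $(\delta+\gamma/4)n\ge\delta(n+1)$ calibration scores are then at most $\tau$. Hence $\hat\tau\le\tau$, and (1) gives the volume bound for every $x$. ∎
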